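# Small Asymmetries, Large Biases: The Range of the Linear-in-Means Estimand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Houndetoungan and Lambotte (2026) show that, when individuals conform differently to higher- and lower-performing friends, the linear-in-means estimand can leave the range of the true marginal peer effects. We determine how far it can go, for conformist preferences, one randomized covariate, and no contextual effect. With the instrument that their procedure targets, the conditional mean of the peer outcome, the estimand can be any real number, however small the asymmetry. Making the errors i.i.d. does not restore continuity. Suppose that degrees are large and comparable, the covariate is not binary, and productivity satisfies a regularity condition. As the asymmetry vanishes around a marginal effect $\theta\in(0,1)$, the set of possible limits of the estimand is then exactly $[\theta,2+2\theta]$. For any fixed asymmetry, the estimand is asymptotically at least one when friendship circles overlap little, and at least two when such networks are also undirected and regular. These results rest on an explicit large-degree approximation of the equilibrium. By contrast, instruments that put nonnegative weights on the covariates of non-friends have a bias that vanishes with the asymmetry on every network, and we give their sharp bounds.

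## 1 Introduction

Most estimates of peer effects come from the linear-in-means model (Manski, 1993; Bramoullé et al., 2009). The model is usually defended as an approximation. If behavior is nearly linear, the estimated coefficient should be close to some average of the true marginal effects.

Houndetoungan and Lambotte (2026), henceforth HL, give a reason to doubt this. In their game, individuals conform with strength $\beta^l$ to friends below them and with strength $\beta^h$ to friends above them. Their Proposition 5 shows that the symmetric model averages the two effects with weights that may be negative. They illustrate the problem with segregated networks containing many unreciprocated links, whereas their simulations on sparse random networks give estimates inside the true range. One might therefore hope to strengthen the proposition with a bound on the bias, at least when the asymmetry is small or friends are randomly assigned.

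In this paper, we determine which such bounds hold. We consider nonnegative conformity parameters, one randomized covariate, and no contextual effect. We mainly study the instrument that HL's procedure is designed to predict, the conditional mean of the average peer outcome.

We first show that HL's assumptions imply no bound. On a network of six individuals, and for any distinct positive $\beta^l$ and $\beta^h$, changing two error variances moves the estimand over the whole real line without changing the first stage.

Our main results concern individuals who are i.i.d. across network positions, so that there is no sorting and no heteroskedasticity. We assume large and comparable degrees, a nonbinary covariate, and a regularity condition that covers normal productivity. When friendship circles overlap little, the estimand approaches
$$(1+\rho)(1+\vartheta),$$
where $\rho\in[0,1]$ measures reciprocity and $\vartheta\ge0$ tends to the true marginal effect $\theta$ as the asymmetry vanishes. Every true marginal effect is below one. Leaving the true range is therefore the rule on these networks, and reciprocity makes the bias larger. The estimand is also discontinuous at symmetry in the large-degree limit. Over all networks with large and comparable degrees, its possible limits as the asymmetry vanishes form exactly the interval $[\theta,2+2\theta]$. On hypercube networks of degree $d$, the transition between the endpoints occurs when the asymmetry is of order $d^{-1/2}$.

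Finally, we show that the choice of instrument matters. With nonnegative weights on the covariates of non-friends, the estimand lies between $\beta^l/(1+\beta^h)$ and $\beta^h/(1+\beta^l)$ on every network. Neither bound can be improved.

This paper contributes to the literature on misspecified peer effects models. The closest result is HL's Proposition 5, which expresses the bias through auxiliary regression coefficients but does not bound or evaluate them. Mogstad, Torgovitsky, and Volpe study linear-in-means estimands under heterogeneous coefficients, and Boucher et al. (2024) and Chadha (2026) study misspecified social norms. In our setting, the heterogeneity comes from individuals' equilibrium ranks. We obtain the average response to a productivity shock in closed form at large degrees, which may be useful beyond the question of bias.

We also draw on known ideas about instruments. A weak first stage magnifies small violations of exclusion (Bound et al., 1995), and friends-of-friends instruments can be weak because of the network's shape (Canen and Chadha, 2026). Peer regressions can have mechanical coefficients (Angrist, 2014). Linear controls can spoil the causal interpretation of an estimand (Blandhol et al., 2022), and Yu (2026) studies identification with machine-learned instruments. Our six-person example is a form of the nonrandom exposure problem of Borusyak and Hull (2023), and the instrument in our last result is due to De Giorgi et al. (2010). Our contribution is to show that asymmetric conformity creates a first stage and an exclusion violation of the same order, and to compute their ratio.

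Section 2 describes the game and approximates its equilibrium. Section 3 gives the results on bias, and Section 4 concludes. All proofs are in the appendix.

## 2 Microfoundations

### 2.1 Asymmetric Conformity

There are $n$ individuals and a fixed network $\mathbf G=[g_{ij}]$, with $g_{ij}\ge0$, $g_{ii}=0$, and rows summing to one. Individual $i$ has productivity $\alpha_i$ and chooses $y_i$. The first-order conditions of HL's game are
$$y_i=\alpha_i+\sum_j g_{ij}\,\psi(y_j-y_i),\qquad \psi(t)=\begin{cases}\beta^h t,&t>0,\\ \beta^l t,&t\le0.\end{cases}\tag{1}$$

**Assumption 1.**
(i) $\beta^l,\beta^h\in[0,K]$ for a constant $K\ge1$, and $\beta^l\ne\beta^h$.
(ii) $\alpha_i=\gamma x_i+\varepsilon_i$ with $\gamma\ne0$. The $x_i$ are i.i.d. with mean zero, variance one, and a finite fourth moment. The vector $\boldsymbol\varepsilon$ is independent of $\mathbf x$, with mean zero and finite variances.

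By HL's Proposition 1, system (1) has a unique solution whenever $\beta^l,\beta^h>-1/2$. Let $\beta_-$ and $\beta_+$ be the smaller and the larger parameter. The marginal effect of a common increase in friends' outcomes lies between $\beta_-/(1+\beta_-)$ and $\beta_+/(1+\beta_+)$. Define
$$\bar\beta=\frac{\beta^l+\beta^h}2,\qquad \Delta=\beta^h-\beta^l,\qquad \theta=\frac{\bar\beta}{1+\bar\beta},\qquad \eta=\frac{\Delta}{2(1+\bar\beta)}.$$
Since $\psi(t)=\bar\beta t+\Delta|t|/2$, the equilibrium satisfies
$$\mathbf y=\theta\,\mathbf{Gy}+\frac{\boldsymbol\alpha}{1+\bar\beta}+\eta\,\mathbf v,\qquad v_i=\sum_jg_{ij}|y_j-y_i|.\tag{2}$$
The symmetric model omits the dispersion term $\eta\mathbf v$.

### 2.2 Equilibrium under Random Assignment

Our main results use two further assumptions.

**Assumption 2.** The $\varepsilon_i$ are i.i.d., and the support of $x_i$ has at least three points. The distribution function $F$ of $\alpha_i$ has a bounded density and satisfies a Poincaré inequality: for some $C_P$, $\operatorname{Var}\phi(\alpha_i)\le C_P\,\mathbb E\phi'(\alpha_i)^2$ for every Lipschitz $\phi$.

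**Assumption 3.** For some $d\ge2$ and a constant $c_0>0$, $\max_{i,j}g_{ij}\le1/d$ and $\frac1n\sum_{i,j}g_{ij}^2\ge c_0/d$.

The conditions on $F$ hold when $x_i$ and $\varepsilon_i$ have log-concave densities, such as normal or uniform ones (Bobkov, 1999). Assumption 3 holds for an unweighted network, directed or not, whose degrees lie between $d$ and $d/c_0$.

Throughout, positive constants $C$ and $c$ depend only on $K$, $c_0$, $\gamma$, and the laws of $x_i$ and $\varepsilon_i$. The symbol $o(\cdot)$ refers to $d\to\infty$ and is **uniform over $n$, the network, and $(\beta^l,\beta^h)$**. This uniformity allows us to let the asymmetry vanish at any rate.

With many friends, statuses are nearly determined by the productivity ranks $p_i=F(\alpha_i)$. Let $b(p,p')=\beta^h$ if $p'>p$ and $b(p,p')=\beta^l$ otherwise. Set
$$D(p)=1+\beta^lp+\beta^h(1-p),\qquad s_0=\frac1D,\qquad s_{r+1}(p)=\frac1{D(p)}\int_0^1s_r(p')\,b(p',p)\,dp'.\tag{3}$$
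The number $s_r(p)$ measures the influence of an individual of rank $p$ through a chain of $r$ links. Let $S_r$ be the function with $S_r'=s_r\circ F$ and $\mathbb ES_r(\alpha_i)=0$. Our approximation is
$$\mathbf y^*=\mu\mathbf 1+\sum_{r\ge0}\mathbf G^rS_r(\boldsymbol\alpha),\qquad \mu=\frac\Delta2\,\mathbb E|S_0(\alpha_1)-S_0(\alpha_2)|,$$
where functions are applied coordinatewise.

**Proposition 1.** *Under Assumptions 1–3:*

(i) $\max_i\mathbb E\big[(\mathbf{Gy}-\mathbf{Gy}^*)_i^2\big]=o(\Delta^2/d)$.

(ii) $\max_i\sum_k\big|\mathbb E[\partial y_i/\partial\alpha_k]-m(\mathbf G)_{ik}\big|=o(1)$, *where $m$ is the power series*
$$m(t)=\frac{\kappa^t-1}{t\,(\beta^h-\beta^l\kappa^t)},\qquad\kappa=\frac{1+\beta^h}{1+\beta^l}.$$

Appendix A.1 contains the proof. The matrix $m(\mathbf G)$ replaces the multiplier $((1+\bar\beta)\mathbf I-\bar\beta\mathbf G)^{-1}$ of the symmetric model, and it does not depend on the distribution of productivity. We write
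$$m_0=m(0)=\frac{\log\kappa}{\Delta},\qquad\lambda_\pm=\beta_\pm m_0.$$
Note that $\lambda_\pm\ge0$ and $\lambda_\pm=\theta+O(|\Delta|)$.

## 3 Bias of the Symmetric Model

### 3.1 The Estimand

As in HL, the researcher observes many independent replications of the network. She regresses $\mathbf y$ on $\mathbf{Gy}$, using one excluded instrument and the controls $\mathbf 1$, $\mathbf x$, and $\mathbf{Gx}$.

For random vectors, let $\langle\mathbf u,\mathbf u'\rangle=\frac1n\sum_i\mathbb E[u_iu'_i]$, with norm $\|\cdot\|$. Let $\mathcal R$ subtract the orthogonal projection on the three controls. The estimand associated with an instrument $\mathbf u$ is
$$\delta(\mathbf u)=\frac{\langle\mathcal R\mathbf u,\mathbf y\rangle}{\langle\mathcal R\mathbf u,\mathbf{Gy}\rangle}.$$
We write $\delta$ for the estimand with $\mathbf u=\mathbb E[\mathbf{Gy}\mid\mathbf x]$. This is HL's coefficient $\delta_1$ when their prediction step recovers its target. The implied conformity parameter is $\delta/(1-\delta)$.

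### 3.2 No Bound Holds in General

**Proposition 2.** *Let $\beta^l$ and $\beta^h$ be positive and distinct. There is a network of six individuals on which $\delta$ takes every real value as the variances of independent normal errors vary. These designs satisfy Assumption 1. They also satisfy HL's Assumptions 1–4, with exact conditional means as instruments, and they all have the same first stage for $\mathbf{Gy}$.*

The proof is in Appendix A.2. Under asymmetry, a noisier individual has a different mean outcome. If nobody names her as a friend, her variance changes the numerator of $\delta$ and leaves the denominator unchanged.

### 3.3 Random Assignment

Assumption 2 rules out this mechanism. To describe what remains, define the reciprocity and the overlap of a network as
$$\rho=\frac{\sum_{i,j}g_{ij}g_{ji}}{\sum_{i,j}g_{ij}^2}\in[0,1],\qquad\omega=d\max_i\sum_k\big[(\mathbf G^2)_{ik}\big]^2\in(0,1].$$
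If any two distinct individuals are joined by at most $L$ two-step paths, then $\omega\le(L+1)/d$.

For example, consider Erdős–Rényi networks whose expected degree grows faster than $\log n$ and more slowly than $n$. By Chernoff bounds, with probability tending to one their degrees are asymptotically equal and $L=o(d)$. Hence $\omega\to0$, with $\rho\to1$ in the undirected case and $\rho\to0$ in the directed case.

**Proposition 3.** *Under Assumptions 1–3, there are numbers $\vartheta,\vartheta'\in[\lambda_-,\lambda_+]$, not depending on the network, for which the following hold as $d\to\infty$.*

(i) *If $\omega/\Delta^2\to0$, then $\delta-(1+\rho)(1+\vartheta)\to0$.*

(ii) *If $\omega\to0$, then $\delta(\mathbf G\mathbf x^2)-(1+\vartheta')\to0$, where $\mathbf G\mathbf x^2$ is the friends' average of the squared covariate.*

The proof is in Appendix A.4. For any fixed asymmetry, the estimand eventually exceeds every true marginal effect on networks with vanishing overlap. If $\beta_->0$, it eventually exceeds one, so the implied conformity parameter has the wrong sign. Part (ii) shows that the problem also arises with an instrument that requires no prediction step.

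For a sense of scale, take HL's estimates for smoking, $\beta^l=1.219$ and $\beta^h=3.448$. The true marginal effects lie between $0.549$ and $0.775$. When $\rho\to1$, the limit in (i) lies between $2.76$ and $4.16$.

To see why, suppose that $\Delta$ is small. An individual $j$ with an extreme covariate is far from most of her friends. This raises $v_j$ by some amount $f$, and therefore moves $(\mathbf{Gy})_i$ by $\eta g_{ij}f$. She is also far from $i$, so the omitted term $\eta v_i$ moves by the same amount. The factor $\eta$ cancels in the ratio, leaving a bias of one. With reciprocated links, $i$'s own covariate enters the instrument as well, which adds $\rho(1+\theta)$. This nonlinear variation has variance of order $\Delta^2/d$. The valid variation from friends of friends has variance at most of order $\omega/d$.

The next result shows that no network satisfying Assumption 3 does worse as the asymmetry vanishes. The hypercube of degree $d$ is the unweighted network on $\{0,1\}^d$ in which friends differ in one coordinate.

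**Proposition 4.** *Under Assumptions 1–3:*

(i) *For $d$ large enough, $\delta$ is well defined, and on every network*
$$\theta-C|\Delta|-o(1)\le\delta\le2+2\theta+C|\Delta|+o(1).$$

(ii) *Fix $\bar\beta\in(0,K)$, and let $d\to\infty$ and $\Delta\to0$. On the hypercube, $\delta\to\theta$ if and only if $d\Delta^2\to0$, and $\delta\to2+2\theta$ if and only if $d\Delta^2\to\infty$.*

(iii) *For fixed $\bar\beta\in(0,K)$, the set of limits of $\delta$ over all sequences with $d\to\infty$ and $\Delta\to0$ is exactly $[\theta,2+2\theta]$.*

The proof is also in Appendix A.4. We verify there that HL's identification and rank conditions hold for large $d$, provided that $\beta^l>0$ and that $\mathbf I$, $\mathbf G$, and $\mathbf G^2$ are linearly independent. Their asymmetric model is thus identified in these designs.

Propositions 3 and 4 concern large degrees. They do not contradict HL's simulations, in which the mean degree is about 3.5, and they do not measure the bias in the Add Health data.

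### 3.4 An Instrument with Bounded Bias

Call $\mathbf u$ an *excluded-peers instrument* if $u_i=\sum_k\nu_{ik}x_k$, where $\nu_{ik}\ge0$, and $\nu_{ik}=0$ whenever $k=i$ or $g_{ik}>0$. The leading example averages the covariates of friends of friends who are not themselves friends.

**Proposition 5.** *Under Assumption 1 alone, every excluded-peers instrument with a nonzero first stage satisfies*
$$\frac{\beta_-}{1+\beta_+}\le\delta(\mathbf u)\le\frac{\beta_+}{1+\beta_-}.$$
*For each $(\beta^l,\beta^h)$, these bounds are the infimum and the supremum over networks and distributions satisfying Assumption 1.*

The proof is in Appendix A.5. This estimand can also leave the true range. However, it is nonnegative and lies within $O(|\Delta|)$ of $\theta$, whatever the degrees and the dependence among errors.

## 4 Conclusion

HL show that the symmetric model need not estimate a positively weighted average of asymmetric effects. With the conditional-mean instrument, their result cannot be supplemented by a bound on the bias that is uniform over networks and vanishes with the asymmetry. This remains true under random assignment. In our large-degree setting, the worst-case bias tends to exactly $2+\theta$ as the asymmetry vanishes.

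The source of the problem is a flexible first stage combined with a linear outcome equation, since the first stage then learns the nonlinearity that the outcome equation omits. A researcher who uses such a first stage has reason to keep HL's asymmetric term even when its coefficient is small. One who keeps the symmetric model can limit the bias by using excluded peers.

## A Proofs

We write $q=K/(1+K)$, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\alpha'$ for an independent draw from $F$. The Poincaré inequality tensorizes (Ledoux, 2001): for every Lipschitz $\phi$ on $\mathbb R^n$,
$$\operatorname{Var}\phi(\boldsymbol\alpha)\le C_P\sum_k\mathbb E(\partial_k\phi)^2.$$
We also apply this inequality with some coordinates held fixed.

### A.1 Proof of Proposition 1

The proof combines a mean-field approximation, an expansion in walks, and the projection method of Hájek (1968). We need four lemmas.

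**Lemma A.1.** *The equilibria at two productivity vectors satisfy $\mathbf y-\tilde{\mathbf y}=\mathbf J(\boldsymbol\alpha-\tilde{\boldsymbol\alpha})$, where*
$$\mathbf J=\sum_{r\ge0}\mathbf A^r\operatorname{diag}(1/D_i),\qquad A_{ij}=\frac{g_{ij}b_{ij}}{D_i},\qquad D_i=1+\sum_jg_{ij}b_{ij},$$
*for some $b_{ij}\in[\beta_-,\beta_+]$. The matrix $\mathbf J$ is nonnegative, its rows sum to one, and $J_{ii}\ge1/(1+K)$. If $\max g_{ij}\le1/d$, then $J_{ik}\le K/d$ for $i\ne k$.*

*Proof.* Let $\mathbf u=\mathbf y-\tilde{\mathbf y}$, and let $b_{ij}$ be the secant slopes of $\psi$. Subtracting the two versions of (1) gives
$$u_i=\alpha_i-\tilde\alpha_i+\sum_jg_{ij}b_{ij}(u_j-u_i).\tag{A.1}$$
The row sums of $\mathbf A$ are at most $q$. This gives the series, its nonnegativity, and the bound on $J_{ii}$. Equation (A.1) also shows that $\mathbf{J1}=\mathbf 1$.

Now let $\mathbf u$ be column $k$ of $\mathbf J$, and let $i$ maximize $u_i$ over $i\neq k$. In the sum in (A.1), only the term $j=k$ can be positive. Hence $u_i\le g_{ik}b_{ik}\le K/d$. ∎

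The inverse of the equilibrium map is piecewise linear, so ties occur on a Lebesgue-null set of productivities. Outside this set, the Jacobian has the form in Lemma A.1, with $b_{ij}=\beta^h$ if $y_j>y_i$ and $b_{ij}=\beta^l$ otherwise. In the rest of Appendix A.1, $\mathbf J$, $\mathbf A$, $b_{ij}$, and $D_i$ refer to this Jacobian.

**Lemma A.2.** *Let $s_{-1}=0$ and $s_r^0=\theta^r/(1+\bar\beta)$. For $r\ge0$:*

(i) $0\le s_r\le Cq^r$ *and* $\lambda_-s_r\le s_{r+1}\le\lambda_+s_r$.

(ii) $Ds_r'=\Delta(s_r+s_{r-1})$.

(iii) $|s_r-s_r^0|\le C|\Delta|(r+1)q^r$. *If $r\ge2$, then also* $|s_r-\theta s_{r-1}|\le C\Delta^2q^r$.

*Proof.* (i) We have $\int b(p,p')\,dp'/D(p)=1-1/D(p)\le q$. Write $\int s_r$ as an iterated integral and integrate from the last rank to the first. This gives $\int s_r\le q^r$, and therefore $s_{r+1}\le Kq^r$. Since $\int s_0=m_0$, (3) gives $\lambda_-s_0\le s_1\le\lambda_+s_0$. The recursion in (3) is linear and positive, so it preserves these inequalities.

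(ii) Equation (3) gives $(Ds_r)'=\Delta s_{r-1}$, and $D'=-\Delta$.

(iii) For $r\ge1$, the functions $e_r=s_r-\theta s_{r-1}$ obey the recursion in (3). By (i), $e_1=O(|\Delta|)$. Since $b(p,p')+b(p',p)=2\bar\beta$ almost everywhere, $\int s_1=\bar\beta m_0^2$. The function $D$ has mean $1+\bar\beta$ and varies by $|\Delta|$, so $m_0=1/(1+\bar\beta)+O(\Delta^2)$. Hence
$$\int e_1=m_0(\bar\beta m_0-\theta)=O(\Delta^2).$$
Writing $b=\bar\beta+O(|\Delta|)$ in the recursion gives $|e_2|\le C\Delta^2s_0$. Thus $|e_r|\le C\Delta^2s_{r-2}$ for $r\ge2$, which is the second claim. The first follows from $s_r-s_r^0=\theta^r(s_0-s_0^0)+\sum_{t=1}^r\theta^{r-t}e_t$ and $\theta\le q$. ∎

Let $T=\mu+S_0$ and $f(a)=\mathbb E|T(\alpha')-T(a)|$. Then
$$T(a)=a+\mathbb E\psi\big(T(\alpha')-T(a)\big),\qquad\text{or equivalently}\qquad T(a)=\frac a{1+\bar\beta}+\theta\mu+\eta f(a).\tag{A.2}$$
Indeed, the difference between the two sides of the first equation has derivative $T'(a)D(F(a))-1=0$, and it has mean zero by the choice of $\mu$.

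**Lemma A.3.** *Let $\tau(a)=(\log d+|a|)/d$. Then $\mathbb E[v_i\mid\alpha_i=a]=f(a)+O(\tau(a))$. Moreover, uniformly over $i\ne j$,*
$$\|b_{ij}-b(p_i,p_j)\|_2+\|D_i-D(p_i)\|_2=o(|\Delta|).$$

*Proof.* Let $T_i(a)=\mathbb E[y_i\mid\alpha_i=a]$. By Lemma A.1, its slope lies in $[1/(1+K),1]$, so $T_i(\alpha')$ has density at most $C$. The lemma also gives $\sum_{k\ne i}J_{ik}^2\le K/d$. The variance of $y_i$, given $\alpha_i$ or given $(\alpha_i,\alpha_j)$, is therefore at most $C/d$.

Given $(\alpha_i,\alpha_j)=(a,a')$, the difference $y_j-y_i$ has variance at most $C/d$ and mean
$$M=T_j(a')-T_i(a)+O\big((1+|a|+|a'|)/d\big).$$
Its mean absolute value lies between $|M|$ and $\sqrt{M^2+C/d}$, and both bounds are 1-Lipschitz in $M$. For any $V$ with density at most $C$,
$$\mathbb E\big[\sqrt{V^2+C/d}-|V|\big]\le C\,\mathbb E\min\{d^{-1/2},(d|V|)^{-1}\}\le C\frac{\log d}d.$$
Integrating over $a'$ gives
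$$\mathbb E\big[|y_j-y_i|\;\big|\;\alpha_i=a\big]=\mathbb E|T_j(\alpha')-T_i(a)|+O(\tau(a)).\tag{A.3}$$
The same estimate holds without the absolute values.

Take conditional expectations in (1) and subtract (A.2). The functions $u_i=T_i-T$ then satisfy
$$|u_i(a)|\le\frac{\sum_jg_{ij}\,\mathbb E[\tilde b_j\,|u_j(\alpha')|]}{1+\sum_jg_{ij}\,\mathbb E\tilde b_j}+C_1\tau(a),$$
where the secant slopes $\tilde b_j\in[0,K]$ depend on $(i,a,\alpha')$. Let $B=\sup_{i,a}(|u_i(a)|-C_1\tau(a))_+$. The display shows first that $B$ is finite, and then that $B\le qB+KC_1\mathbb E\tau(\alpha')$. Thus $|u_i(a)|\le C\tau(a)$, and (A.3) gives the first claim.

It follows that $\|y_i-T(\alpha_i)\|_2\le Cd^{-1/2}$. The function $T$ is increasing and $T(\alpha_j)-T(\alpha_i)$ has bounded density. Hence $y_j-y_i$ and $p_j-p_i$ have the same sign with probability $1-o(1)$, which proves the bound on $b_{ij}$. Finally, given $p_i$, the variable $1+\sum_jg_{ij}b(p_i,p_j)$ has mean $D(p_i)$ and variance at most $\Delta^2/d$. This proves the bound on $D_i$. ∎

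Let $\boldsymbol\zeta=\mathbf y-\mathbf y^*$, and define its Hájek projection by
$$\mathcal H\zeta_i=\mathbb E\zeta_i+\sum_k\big(\mathbb E[\zeta_i\mid\alpha_k]-\mathbb E\zeta_i\big).$$

**Lemma A.4.** *Uniformly over $i$:*

(a) $\|\zeta_i\|_2=O(|\Delta|/\sqrt d)$.

(b) $\|\mathcal H\zeta_i\|_2=o(|\Delta|/\sqrt d)$.

(c) $\|(\mathbf G\boldsymbol\zeta)_i\|_2=o(|\Delta|/\sqrt d)$.

(d) $\operatorname{Var}\mathbb E[(\mathbf G\boldsymbol\zeta)_i\mid\alpha_i]=o(\Delta^2/d^2)$.

*Proof.* **Step 1: Own productivity.** Let $\mathbf y^0=\sum_rs_r^0\mathbf G^r\boldsymbol\alpha$ be the equilibrium of the symmetric game. By (2),
$$\mathbf y-\mathbf y^0=\eta(\mathbf I-\theta\mathbf G)^{-1}\mathbf v.$$
The inverse has row sums $1/(1-\theta)$ and diagonal entries $1+O(1/d)$. For $j\ne i$, Lemma A.1 shows that $v_j$ is $C/d$-Lipschitz in $\alpha_i$. Lemma A.3, equation (A.2), and the identity $\mu=\eta\,\mathbb Ef(\alpha')/(1-\theta)$ therefore give, in $L^2$,
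$$\mathbb E[y_i-y_i^0\mid\alpha_i]=T(\alpha_i)-\frac{\alpha_i}{1+\bar\beta}+O\Big(\frac{|\Delta|\log d}d\Big).$$
The same expansion holds for $y_i^*-y_i^0$, by Lemma A.2(iii) and the bound $(\mathbf G^r)_{ii}\le1/d$ for $r\ge1$. Hence
$$\|\mathbb E[\zeta_i\mid\alpha_i]\|_2\le C|\Delta|\log d/d.\tag{A.4}$$

**Step 2: Long walks.** The Jacobian of $\boldsymbol\zeta$ is $\mathbf Z=\sum_r\mathbf Z_r$, where
$$\mathbf Z_r=\mathbf A^r\operatorname{diag}(1/D_k)-\mathbf G^r\operatorname{diag}(s_r(p_k)).$$
Compare both terms with $s_r^0\mathbf G^r$. For the first, replace one factor at a time, using the entrywise bound $|\mathbf A-\theta\mathbf G|\le C|\Delta|\mathbf G$. For the second, use Lemma A.2(iii).

The absolute row sums of $\mathbf Z_r$ are then at most $\xi_r=C|\Delta|(r+1)q^r$. For $r\ge1$, its entries are at most $\xi_r/d$ in absolute value, so its rows have Euclidean norm at most $\xi_r/\sqrt d$. The same bounds hold for $\mathbf{GZ}_r$. In particular, since $\mathbf Z_0$ is diagonal, $\sum_{k\ne i}Z_{ik}^2\le C\Delta^2/d$. The Poincaré inequality given $\alpha_i$, together with (A.4), proves (a).

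**Step 3: Walks of fixed length.** Fix $r$ and let $\mathbf H=\sum_{t=1}^{r+1}\mathbf G^t$. For a walk $W=(j_0,\dots,j_r)$, set
$$g(W)=\prod_{t=1}^rg_{j_{t-1}j_t},\qquad\Phi(W)=\frac{\prod_{t=1}^rb_{j_{t-1}j_t}}{\prod_{t=0}^rD_{j_t}}.$$
The entry $(\mathbf Z_r)_{ik}$ is the sum of $g(W)[\Phi(W)-s_r(p_k)]$ over walks from $i$ to $k$. The entry $(\mathbf{GZ}_r)_{ik}$ is the corresponding sum over all walks ending at $k$, with weights $g_{ij_0}g(W)$. In the first sum, we take $k\ne i$. We make three observations.

First, define $\Phi^\circ$ by replacing each $b_{jl}$ with $b(p_j,p_l)$ and each $D_j$ with $D(p_j)$. By Lemma A.3, this replacement changes either sum by $o(|\Delta|)H_{ik}$ in $L^2$. Moreover, $|\Phi^\circ(W)-s_r(p_k)|\le C_r|\Delta|$.

Second, the walks $W$ that repeat a vertex have total weight at most $C_rH_{ik}/d$. To see this, fix the two positions at which a vertex repeats. Summing over the loop between them gives a diagonal entry of a positive power of $\mathbf G$, which is at most $1/d$. What remains is a walk of positive length from $i$ to $k$.

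Third, suppose that $W$ has distinct vertices. By (3), $\Phi^\circ(W)-s_r(p_k)$ has mean zero given $\alpha_k$. Two such terms are uncorrelated if their walks share only $k$. In the second sum, the walks that visit a specified vertex $l$ at a specified position $t<r$ have total weight
$$(\mathbf G^{t+1})_{il}(\mathbf G^{r-t})_{lk}\le d^{-2}.$$
The correlated pairs of walks therefore have total weight at most $C_rH_{ik}/d^2$.

These observations give
$$\|\mathbb E[(\mathbf Z_r)_{ik}\mid\alpha_k]\|_2\le o(|\Delta|)H_{ik}\quad(k\ne i),$$
$$\|(\mathbf{GZ}_r)_{ik}\|_2\le o(|\Delta|)H_{ik}+C_r|\Delta|\sqrt{H_{ik}}/d.\tag{A.5}$$

**Step 4: Summation.** We have $H_{ik}\le(r+1)/d$ and $\sum_kH_{ik}=r+1$. Apply (A.5) for $r\le r_0$ and Step 2 for $r>r_0$. Letting $d\to\infty$ and then $r_0\to\infty$ yields
$$\sum_{k\ne i}\|\mathbb E[Z_{ik}\mid\alpha_k]\|_2^2=o\Big(\frac{\Delta^2}d\Big),\qquad\sum_k\|(\mathbf{GZ})_{ik}\|_2^2=o\Big(\frac{\Delta^2}d\Big),\qquad\|(\mathbf{GZ})_{ii}\|_2=o\Big(\frac{|\Delta|}d\Big).$$
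The Poincaré inequality turns these three bounds into (b), (c), and (d), respectively. The means, and the term $k=i$ in (b), are controlled by (A.4). ∎

Part (i) of Proposition 1 is Lemma A.4(c). For part (ii), Steps 2 and 3 give $\sum_{k\ne i}|\mathbb EZ_{ik}|=o(1)$, and Step 2 with Lemma A.3 gives $\mathbb EZ_{ii}=o(1)$. The claim therefore holds with $m(t)=\sum_rt^r\int s_r$.

To evaluate this series, take a small $t>0$ and let $u=\sum_rt^rs_r$. Lemma A.2(ii) gives $Du'=(1+t)\Delta u$, so $Du$ is proportional to $D^{-t}$. By (3), $Du$ equals $1+t\beta^lm(t)$ at $p=0$ and $1+t\beta^hm(t)$ at $p=1$. Hence
$$\frac{1+t\beta^hm(t)}{1+t\beta^lm(t)}=\kappa^t,$$
which rearranges to the stated formula. ∎

### A.2 Proof of Proposition 2

Individuals 1 and 2 name only each other, as do 3 and 4. Individual 5 names only 1, and individual 6 names only 3. Let $\alpha_i=x_i+\sigma_i\epsilon_i$, with all $x_i$ and $\epsilon_i$ independent and standard normal. Set $\sigma_1=\sigma_2=1$ and $\sigma_3=\sigma_4=2$, and let $\sigma_5,\sigma_6>0$ vary. Neither $\mathbf{Gy}$ nor $\mathbf z=\mathcal R\,\mathbb E[\mathbf{Gy}\mid\mathbf x]$ depends on $(\sigma_5,\sigma_6)$.

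In the first pair, (1) gives
$$y_1-y_2=\frac{\alpha_1-\alpha_2}{1+2\bar\beta},\qquad y_1+y_2=\alpha_1+\alpha_2+\Delta|y_1-y_2|.$$
The same equations hold in the second pair, so $\mathbb Ey_1=\mathbb Ey_2\ne\mathbb Ey_3=\mathbb Ey_4$. It follows that
$$\mathbb Ez_5=-\mathbb Ez_6=(\mathbb Ey_1-\mathbb Ey_3)/2\ne0.$$

Let $R(t)=t/(1+\beta^l)$ for $t\ge0$ and $R(t)=t/(1+\beta^h)$ for $t<0$. Then
$$y_5=y_1+R(\alpha_5-y_1)=\sigma_5R(\epsilon_5)+O(1)$$
in $L^2$, and likewise for $y_6$. Since $\mathbb ER(\epsilon_5)\ne0$,
$$\delta=\frac{\langle\mathbf z,\mathbf y\rangle}{\|\mathbf z\|^2}=k_0(\sigma_5-\sigma_6)+O(1)$$
for a constant $k_0\ne0$. This continuous function of $(\sigma_5,\sigma_6)$ is unbounded in both directions, so it takes every real value.

It remains to check HL's assumptions. Their Assumption 3(i) holds because $\beta^l>0$. Apart from two rank conditions, the others are immediate. With $\check y_i=\sum_jg_{ij}(y_j-y_i)_+$, these conditions require linear independence within each of the lists
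$$\big(\mathbb E[\check{\mathbf y}\mid\mathbf x],\ \mathbf G\,\mathbb E[\check{\mathbf y}\mid\mathbf x],\ \mathbf 1,\ \mathbf x,\ \mathbf{Gx},\ \mathbf G^2\mathbf x\big),$$
$$\big(\mathbb E[\check{\mathbf y}\mid\mathbf x],\ \mathbb E[\mathbf{Gy}\mid\mathbf x],\ \mathbf 1,\ \mathbf x,\ \mathbf{Gx}\big).\tag{A.6}$$
Consider the fifth coordinate. The entries of $\mathbf x$, $\mathbf{Gx}$, and $\mathbf G^2\mathbf x$ are $x_5$, $x_1$, and $x_2$. The function $\mathbb E[\check y_5\mid\mathbf x]$ is strictly convex in $x_5$. The functions $\mathbb E[\check y_1\mid\mathbf x]$ and $\mathbb E[y_1\mid\mathbf x]$ do not involve $x_5$. The first is strictly convex in $x_2$, and the second is strictly increasing in $x_2$. Both lists are therefore independent. ∎

### A.3 Decomposition of the Estimand

The next lemma is a classical inequality of Chebyshev type (see Karlin and Studden, 1966). We write $x$ for a generic draw of the covariate.

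**Lemma A.5.** *Let $\phi$ and $\chi$ be convex on $\mathbb R$. Suppose that $\phi(x)$ and $\chi(x)$ are square integrable, and that $\phi(x)$ is orthogonal to $1$ and $x$. Then $\mathbb E[\phi(x)\chi(x)]\ge0$. The inequality is strict if $\chi$ is strictly convex and $\phi(x)$ is not almost surely zero.*

*Proof.* Assume that $\phi(x)$ is not almost surely zero. Then $\{\phi<0\}$ is a nonempty open interval other than $\mathbb R$. If it had only one finite endpoint $a$, the variable $\phi(x)(x-a)$ would have constant sign and mean zero, forcing $\phi(x)=0$ almost surely. The interval is therefore bounded.

Subtract from $\chi$ the affine function that agrees with it at the two endpoints. This does not change the expectation. The new product is nonnegative, and in the strictly convex case it is positive wherever $\phi\ne0$. ∎

Write $\mathbb E[S_r(\alpha_i)\mid x_i=x]=\pi_rx+h_r(x)$, with $h_r(x)$ orthogonal to $1$ and $x$. Let $c_{rt}=\mathbb E[h_r(x)h_t(x)]$. Lemma A.2(iii) gives
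$$\|h_r(x)\|_2\le C|\Delta|(r+1)q^r,\qquad|\pi_r-\theta\pi_{r-1}|\le C\Delta^2q^r\quad(r\ge2).\tag{A.7}$$
By Lemma A.2(ii),
$$S_r''=\Delta\,\frac{s_r+s_{r-1}}{D}(F)\,F'.$$
Together with Lemma A.2(i), this shows that each of the following functions is convex after division by $\Delta$:
$$S_t,\qquad S_1-(1+\lambda_-)S_0,\qquad S_{t+1}-\lambda_-S_t,\qquad(1+\lambda_+)S_t-S_{t+1}.\tag{A.8}$$
Averaging over $\varepsilon_i$ and subtracting an affine function preserve convexity. Lemma A.5 therefore yields
$$c_{rt}\ge0,\qquad c_{r1}\ge(1+\lambda_-)c_{r0},\qquad\lambda_-c_{rt}\le c_{r,t+1}\le(1+\lambda_+)c_{rt}.\tag{A.9}$$

We also need a lower bound on $c_{00}$. Let $\Psi(a)=\mathbb E|a-\alpha'|/2$, so that $\Psi''=F'$. Let $h_\Psi$ be the function $x\mapsto\mathbb E\Psi(\gamma x+\varepsilon_i)$ minus its projection on $1$ and $x$. Its second derivative is proportional to the law of $x'+(\varepsilon'-\varepsilon_i)/\gamma$, where primes denote independent copies. This law gives positive mass to every neighborhood of every support point of $x$. Applying this to the middle one of three support points shows that $h_\Psi(x)$ is not almost surely zero.

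The function $S_0/\Delta-\Psi/(1+K)^2$ is convex. Lemma A.5 gives $\mathbb E[h_0h_\Psi]/\Delta\ge\mathbb E[h_\Psi^2]/(1+K)^2$, and the Cauchy–Schwarz inequality then gives
$$c_{00}\ge c\Delta^2.\tag{A.10}$$

For matrices, let $\langle\mathbf M,\mathbf M'\rangle=\frac1n\sum_{i,k}M_{ik}M'_{ik}$, with norm $\|\cdot\|$. The entries of $\mathbf G^r$ are at most $1/d$ for $r\ge1$, and its rows are averages of the rows of $\mathbf G^2$ for $r\ge2$. Hence
$$\|\mathbf G^r\|^2\le1/d\quad(r\ge1),\qquad\|\mathbf G^r\|^2\le\omega/d\quad(r\ge2).\tag{A.11}$$

The approximate instrument $\mathbf z^*=\mathcal R\,\mathbb E[\mathbf{Gy}^*\mid\mathbf x]$ is the sum of two orthogonal parts,
$$\mathbf z^L=\mathcal R\sum_r\pi_r\mathbf G^{r+1}\mathbf x,\qquad\mathbf z^N=\sum_r\mathbf G^{r+1}h_r(\mathbf x).$$
Define $\Lambda=\|\mathbf z^L\|^2$ and
$$N=\|\mathbf z^N\|^2=\sum_{r,t}\langle\mathbf G^{r+1},\mathbf G^{t+1}\rangle c_{rt},\qquad Q=\sum_{r,t}\langle\mathbf G^{r+1},\mathbf G^t\rangle c_{rt},\qquad w=\frac N{\Lambda+N}.$$
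All terms of $N$ and $Q$ are nonnegative, and $\mathcal R$ removes the term $r=0$ of $\mathbf z^L$. By (A.7), (A.10), and (A.11),
$$c\Delta^2/d\le\|\mathbf G\|^2c_{00}\le N\le C\Delta^2/d,\qquad\Lambda\le C\omega/d.\tag{A.12}$$

**Lemma A.6.** *We have $\lambda_-\le Q/N\le2(1+\lambda_+)$. For large $d$, $\delta$ is well defined and*
$$\delta=(1-w)\theta+w\frac QN+O(|\Delta|\sqrt\omega)+o(1).$$

*Proof.* **Step 1: Bounds on $Q/N$.** By (A.9), the terms of $Q$ with $t\ge1$ sum to a number between $\lambda_-N$ and $(1+\lambda_+)N$. Since $\mathbf G$ has a zero diagonal, the terms with $t=0$ sum to
$$\sum_{r\ge0}\langle\mathbf G^{r+1},\mathbf G^\top\rangle c_{r+1,0}\le(1+\lambda_+)\langle\mathbf z^N,\mathbf G^\top h_0(\mathbf x)\rangle\le(1+\lambda_+)\sqrt{N\|\mathbf G\|^2c_{00}}.$$
By (A.12), this is at most $(1+\lambda_+)N$.

**Step 2: The approximate estimand.** Let $\mathbf U^*=\mathbb E[\mathbf y^*-\theta\mathbf{Gy}^*\mid\mathbf x]$. Up to a linear combination of the controls,
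$$\mathbf U^*=\boldsymbol\ell+\sum_t\mathbf G^th_t(\mathbf x)-\theta\mathbf z^N,\qquad\boldsymbol\ell=\sum_{r\ge2}(\pi_r-\theta\pi_{r-1})\mathbf G^r\mathbf x.$$
By (A.7), (A.11), and (A.12), $\|\boldsymbol\ell\|\le C\Delta^2\sqrt{\omega/d}\le C|\Delta|\sqrt{\omega N}$. Therefore
$$\langle\mathbf z^*,\mathbf U^*\rangle=Q-\theta N+\langle\mathbf z^L,\boldsymbol\ell\rangle=Q-\theta N+O(|\Delta|\sqrt\omega)\,(\Lambda+N).\tag{A.13}$$

**Step 3: The approximation error.** Define $\mathbf z$ and $\mathbf U$ in the same way, with $\mathbf y$ in place of $\mathbf y^*$. Lemma A.4(c) and (A.12) give
$$\|\mathbf z-\mathbf z^*\|=o(|\Delta|/\sqrt d)=o(\|\mathbf z^*\|).$$
Thus $\mathbf z\ne\mathbf 0$ for large $d$, and $\delta-\theta=\langle\mathbf z,\mathbf U\rangle/\|\mathbf z\|^2$. Write
$$\langle\mathbf z,\mathbf U\rangle-\langle\mathbf z^*,\mathbf U^*\rangle=\langle\mathbf z-\mathbf z^*,\mathbf U\rangle+\langle\mathbf z^*,\boldsymbol\zeta-\theta\mathbf G\boldsymbol\zeta\rangle.$$

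Consider the first term. By Step 2 and Lemma A.4(a) and (c), $\mathbf U$ is the sum of a combination of the controls, the vector $h_0(\mathbf x)$, and a remainder of norm $O(|\Delta|/\sqrt d)$. The controls contribute zero, and the remainder contributes $o(\Delta^2/d)$. The vector $h_0(\mathbf x)$ contributes $\langle\mathbf G\boldsymbol\zeta,h_0(\mathbf x)\rangle$, which is $o(\Delta^2/d)$ by Lemma A.4(d).

Consider the second term. Each $z_i^*$ is a sum of functions of single covariates, so $\langle\mathbf z^*,\boldsymbol\zeta\rangle=\langle\mathbf z^*,\mathcal H\boldsymbol\zeta\rangle$. By Lemma A.4(b) and (c), this term is $o(|\Delta|/\sqrt d)\,\|\mathbf z^*\|$.

Both terms are thus $o(\Lambda+N)$. Dividing (A.13) by $\|\mathbf z\|^2=(\Lambda+N)(1+o(1))$, and using the boundedness of $Q/N$, proves the lemma. ∎

### A.4 Proofs of Propositions 3 and 4

**Proposition 3(i).** Let $\vartheta=c_{01}/c_{00}-1$, which lies in $[\lambda_-,\lambda_+]$ by (A.9). Use (A.7), (A.11), and the identity $\langle\mathbf G^{r+1},\mathbf I\rangle=\langle\mathbf G^r,\mathbf G^\top\rangle$. Up to errors of order $\sqrt\omega\,\Delta^2/d$, only the term $(r,t)=(0,0)$ remains in $N$, and only the terms $(0,1)$ and $(1,0)$ remain in $Q$. These give $\|\mathbf G\|^2c_{00}$ and $(1+\rho)\|\mathbf G\|^2c_{01}$, respectively. Hence
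$$Q/N=(1+\rho)(1+\vartheta)+O(\sqrt\omega).\tag{A.14}$$
By (A.12), $1-w\le C\omega/\Delta^2\to0$. Since $\omega\to0$ as well, Lemma A.6 gives the result.

**Proposition 3(ii).** The residualized instrument is $\mathbf G\chi(\mathbf x)$, where $\chi(x)=x^2-1-x\,\mathbb Ex^3$. By Lemma A.4(b) and (c), (A.11), and $\omega\to0$,
$$\delta(\mathbf G\mathbf x^2)=\frac{\|\mathbf G\|^2\,\mathbb E[\chi h_1]+o(|\Delta|/d)}{\|\mathbf G\|^2\,\mathbb E[\chi h_0]+o(|\Delta|/d)}.$$
Lemma A.5 gives $\mathbb E[\chi h_0]/\Delta\ge\mathbb E[\chi h_\Psi]/(1+K)^2>0$, so the error terms are negligible. Applying the same lemma to (A.8) shows that $\vartheta'=\mathbb E[\chi h_1]/\mathbb E[\chi h_0]-1$ lies in $[\lambda_-,\lambda_+]$. ∎

**Proposition 4(i).** This follows from Lemma A.6, because $w\in[0,1]$, $\omega\le1$, and $\lambda_\pm=\theta+O(|\Delta|)$.

**Proposition 4(ii).** The hypercube has $\rho=1$ and $\omega\le3/d$, and $\vartheta\to\theta$ as $\Delta\to0$. By Lemma A.6 and (A.14),
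$$\delta-\theta-(2+\theta)w\to0.$$
By (A.12), $\Lambda\le C/d^2$. For a matching lower bound, note that $\mathcal R$ does not alter the coefficient of $x_k$ in coordinate $i$ when $k$ is at distance two from $i$. Each $S_r$ is nondecreasing, so $\gamma\pi_r\ge0$ for all $r$. That coefficient is therefore at least $2|\pi_1|/d^2$ in absolute value. There are $\binom d2$ such individuals $k$, and $\pi_1\to\gamma\theta/(1+\bar\beta)\ne0$.

Hence $\Lambda$ is of exact order $d^{-2}$. By (A.12), $w/(1-w)=N/\Lambda$ is of exact order $d\Delta^2$, which proves both equivalences.

**Proposition 4(iii).** Part (i) excludes limits outside $[\theta,2+2\theta]$. By (ii), the choices $\Delta=1/d$ and $\Delta=d^{-1/4}$ on the hypercube give the two endpoints. For each large $d$, $\delta$ is continuous in $\Delta$ between these values, because the equilibrium is continuous in $\Delta$ and bounded by $\max_i|\alpha_i|$. The intermediate value theorem then gives every interior point. ∎

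**HL's rank conditions.** Let $\mathbf Y$ be the part of $\mathbb E[\mathbf y\mid\mathbf x]$ that is orthogonal, coordinate by coordinate, to all affine functions of $\mathbf x$. Lemma A.4 and (A.10)–(A.12) give, for large $d$,
$$\|\mathbf Y\|^2\ge c\Delta^2,\qquad\|\mathbf{GY}\|^2\ge c\Delta^2/d,\qquad|\langle\mathbf Y,\mathbf{GY}\rangle|\le C\Delta^2/d.$$
Thus $\mathbf Y$ and $\mathbf{GY}$ are linearly independent for large $d$. By (1),
$$\Delta\check{\mathbf y}=\big((1+\beta^l)\mathbf I-\beta^l\mathbf G\big)\mathbf y-\boldsymbol\alpha,$$
and the matrix in parentheses is invertible and commutes with $\mathbf G$. In each list of (A.6), the nonlinear parts of the first two vectors are therefore independent. The remaining vectors are affine in $\mathbf x$, and they are independent when $\mathbf I$, $\mathbf G$, and $\mathbf G^2$ are. HL's Assumption 3(i) reduces to $\beta^l\gamma\ne0$. ∎

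## References

Angrist, J. D. (2014): "The Perils of Peer Effects," *Labour Economics*, 30, 98–108.

Blandhol, C., J. Bonney, M. Mogstad, and A. Torgovitsky (2022): "When Is TSLS Actually LATE?" NBER Working Paper 29709.

Bobkov, S. G. (1999): "Isoperimetric and Analytic Inequalities for Log-Concave Probability Measures," *Annals of Probability*, 27, 1903–1921.

Borusyak, K. and P. Hull (2023): "Nonrandom Exposure to Exogenous Shocks," *Econometrica*, 91, 2155–2185.

Boucher, V., M. Rendall, P. Ushchev, and Y. Zenou (2024): "Toward a General Theory of Peer Effects," *Econometrica*, 92, 543–565.

Bound, J., D. A. Jaeger, and R. M. Baker (1995): "Problems with Instrumental Variables Estimation When the Correlation between the Instruments and the Endogenous Explanatory Variable Is Weak," *Journal of the American Statistical Association*, 90, 443–450.

Bramoullé, Y., H. Djebbari, and B. Fortin (2009): "Identification of Peer Effects through Social Networks," *Journal of Econometrics*, 150, 41–55.

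Canen, N. and S. Chadha (2026): "Empirical Challenges with Peers-of-Peers Instruments in the Linear-In-Means Model," arXiv:2602.24215.

Chadha, S. (2026): "When the Norm Is Wrong: Social Norm Misspecification and Targeting with an Application to Microfinance Adoption," arXiv:2611.12255.

De Giorgi, G., M. Pellizzari, and S. Redaelli (2010): "Identification of Social Interactions through Partially Overlapping Peer Groups," *American Economic Journal: Applied Economics*, 2, 241–275.

Hájek, J. (1968): "Asymptotic Normality of Simple Linear Rank Statistics under Alternatives," *Annals of Mathematical Statistics*, 39, 325–346.

Houndetoungan, A. and M. Lambotte (2026): "Asymmetries in Peer Effects," arXiv preprint, August.

Karlin, S. and W. J. Studden (1966): *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience.

Ledoux, M. (2001): *The Concentration of Measure Phenomenon*, American Mathematical Society.

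Manski, C. F. (1993): "Identification of Endogenous Social Effects: The Reflection Problem," *Review of Economic Studies*, 60, 531–542.

Mogstad, M., A. Torgovitsky, and O. Volpe: "Peer Effects in Linear-in-Means Models with Heterogeneous Interaction Effects," working paper.

Yu, F. (2026): "Identification and Inference with Machine-Learned Instruments," arXiv:2607.17478.
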